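# On a random constraint satisfaction problem whose rearrangements diverge logarithmically

Claude

*Autonomous unpublished manuscript*

**Abstract.** Changing one variable in a solution of a constraint satisfaction problem forces other changes. The cavity method predicts that the minimal size of such a rearrangement diverges as a power law at the freezing transition, and this behavior has been conjectured to be universal. We give a counterexample in the usual Poissonian ensemble: $k$-satisfiability with $q$-valued variables, for $k$ large and $q\ge k^{110}$. Its uniformly drawn solutions are unfrozen at every density below the satisfiability threshold $\alpha_{\rm s}$, and their typical rearrangement size at density $\alpha_{\rm s}-\delta$ is of order $\ln(1/\delta)$. We also prove a logarithmic lower bound, for a positive fraction of the variables, in every ensemble that has a sharp threshold and obeys a local extension condition. This class contains the example, as well as $k$-SAT and $q$-coloring for all $k,q\ge3$, so the logarithm is the best bound valid throughout it.

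## I. Introduction

A constraint satisfaction problem (CSP) asks for values of $N$ discrete variables that obey a list of constraints. We shall keep three examples in mind.

- **$k$-SAT.** The variables are Boolean, and each constraint is a disjunction of $k$ literals.
- **$q$-COL.** The variables take $q$ values, and each constraint requires two of them to differ.
- **$(k,q)$-SAT.** The variables take $q$ values, and each constraint is a clause $(\sigma_{i_1}=\ell_1)\vee\dots\vee(\sigma_{i_k}=\ell_k)$. These are the monosigned formulas of many-valued logic [1]. The case $q=2$ is $k$-SAT.

When about $\alpha N$ constraints are drawn at random, solutions cease to exist at a threshold $\alpha_{\rm s}$, which is sharp for the first two problems [2,3]. Statistical mechanics predicts several earlier changes in the geometry of the solutions [4]. One of them is freezing, beyond which a positive fraction of the variables of a typical solution cannot be changed by a bounded move.

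Semerjian [5], extending the study of XORSAT in [6], described the approach to this transition through the *minimal size of a rearrangement* (m.s.r.). This is the Hamming distance to the closest solution in which a given variable takes another value. For XORSAT, SAT and COL, at distance $\delta$ from the transition, he found a scale of sizes

$$
\delta^{-\nu},\qquad \nu=\frac1{2a}+\frac1{2b},\qquad 
\frac{\Gamma^2(1-a)}{\Gamma(1-2a)}=\frac{\Gamma^2(1+b)}{\Gamma(1+2b)}=\lambda ,
\tag{1}
$$

where only $\lambda\in[0,1]$ depends on the model. In particular $\nu\ge1$. Section VI C of [5] argues that this law survives replica symmetry breaking, and expects it to extend to other CSPs.

Rigorous work has mostly addressed the existence and location of freezing. All solutions of $k$-SAT are frozen near $\alpha_{\rm s}$ for $k\ge9$ [7]; the difficulties of $k=3$ are discussed in [8]. The transition of typical solutions has been located for colorings with many colors [9], for symmetric Boolean problems of large arity [10], and, within a small window, for $k$-SAT with large $k$ [11]. For XORSAT just above its threshold, the moves needed to connect a cluster have a size polynomial in the inverse distance to the threshold [12], in qualitative agreement with (1).

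We ask here how much of (1) holds for general CSPs. We show that in $(k,q)$-SAT with $k$ large and $q\ge k^{110}$ the sizes grow only as $\ln(1/\delta)$, and that freezing occurs exactly at $\alpha_{\rm s}$. We also show that no problem in a broad class can reach a sharp satisfiability threshold with a slower divergence. Neither proof uses a cavity hypothesis.

The example is inspired by cuckoo hashing, which is formally the case $q=\infty$. There each variable serves at most one clause, and logarithmic bounds on the distance to an unused variable follow from expansion [13]. At finite $q$ the problem is NP-complete, and a positive fraction of the variables can serve several clauses at once. A solution that uses these variables badly may have no spare capacity left, even below $\alpha_{\rm s}$. Our main task is to show that typical solutions avoid this.

We borrow the division of a random graph into an expanding part and small components [14], the moves of holes in matchings [15], and a bound on random walks in the manner of [16]. The idea that an unfrozen solution can absorb more constraints comes from [17] and [5]. A comparison between a variable and the shortened constraints around it also appears in recent work on the satisfiability conjecture; see [18].

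Section II states the results, and Sec. III proves the general lower bound. The example occupies Secs. IV to VI, which treat its threshold, its typical solutions and their rearrangements. Section VII lists some open questions. Two appendices contain the random graph estimates.

## II. Definitions and results

The variables $i\in V=\{1,\dots,N\}$ take values in a finite alphabet $\mathcal X$. An ensemble is a probability law on relations of a fixed arity $k$. Constraints arrive as a Poisson process of rate $N$, each with an independent relation and a uniform ordered tuple of distinct variables. The formula present at time $\alpha$ is $F_\alpha$. In $(k,q)$-SAT the labels $\ell_j$ are independent and uniform.

We write w.h.p. for a probability tending to one as $N\to\infty$, all other parameters being fixed. Distances count constraints along paths of the factor graph. The ball of radius $L$ around $i$ consists of the constraints containing a variable at distance less than $L$ from $i$, together with their variables.

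Two standard local facts will be used. For fixed $L$, w.h.p. all but $o(N)$ balls of radius $L$ are trees. Moreover, consider a function of the ball that is bounded by a constant times one plus the degree of its center. Its average over $i$ converges in probability to its mean on the Poisson Galton–Watson tree.

For a solution $\sigma$, the m.s.r. $n_i(\sigma)$ is the least Hamming distance from $\sigma$ to a solution $\tau$ with $\tau_i\ne\sigma_i$, or $\infty$ if there is none. With $i$ uniform and $\sigma$ a uniform solution of $F_\alpha$, set

$$
Q_n(\alpha)=\mathbb P\big(F_\alpha\text{ is satisfiable and }n_i(\sigma)>n\big).
$$

Up to a shift of $n$, this is the integrated distribution studied in [5]. The scale (1) is the value of $n$ at which it crosses a small fixed level $\epsilon$.

**Theorem 1.** *There is $k_0$ such that the following holds for $(k,q)$-SAT with $k\ge k_0$ and $q\ge k^{110}$. For some $\alpha_{\rm s}\in[1-1/k,1+1/k]$, the formula $F_\alpha$ is w.h.p. satisfiable if $\alpha<\alpha_{\rm s}$ and w.h.p. unsatisfiable if $\alpha>\alpha_{\rm s}$. For each $\epsilon\in(0,0.99)$ there are $c,C>0$, depending only on $k,q,\epsilon$, such that for every $\delta\in(0,\alpha_{\rm s}]$,*

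$$
\limsup_{N\to\infty}Q_n(\alpha_{\rm s}-\delta)\le\epsilon\qquad\text{if }n\ge C\ln(e+1/\delta),
\tag{2}
$$

$$
\liminf_{N\to\infty}Q_n(\alpha_{\rm s}-\delta)\ge\epsilon\qquad\text{if }1\le n\le c\ln(1/\delta).
\tag{3}
$$

The fraction of frozen variables therefore vanishes at every $\alpha<\alpha_{\rm s}$. Yet the m.s.r. of at least 99% of the variables diverges as $\alpha\uparrow\alpha_{\rm s}$, and it does so more slowly than any power of $1/\delta$.

For the general bound, call a *star* a finite set of constraints that share one variable, its center, and are otherwise disjoint. The other variables are its leaves. We impose the following condition on the relations of the ensemble.

**(S)** There is a nonempty family $\mathcal L$ of nonempty subsets of $\mathcal X$, called lists, with this property. Given a star, a list $L$, a leaf $y_0$ and a value $x$, one can choose a value in $L$ for the center and a list $L_y$ for every leaf, with $x\in L_{y_0}$, so that the star is satisfied whenever each leaf takes a value in its list.

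For $(k,q)$-SAT and $k$-XORSAT with $k\ge3$, the singletons have this property, since the values of any two variables of a constraint can be completed. For $q$-COL with $q\ge3$, take the complements of singletons. The center receives a color of $L\setminus\{x\}$, which is then forbidden at all leaves.

A variable $i$ is *$n$-flexible* in a solution $\sigma$ if, for every list $L$, some solution within Hamming distance $n$ of $\sigma$ gives $i$ a value in $L$. Otherwise it is *$n$-rigid*. For $k$-SAT, XORSAT and COL, rigidity means exactly $n_i(\sigma)>n$.

**Theorem 2.** *Assume (S) and fix $\bar\alpha>0$. There are $\phi,C>0$ such that, for all large $N$, all $n\ge1$ and all $0\le\alpha<\beta\le\bar\alpha$,*

$$
\mathbb P\left(\begin{array}{c}F_\alpha\text{ has a solution with at most }\phi N\ \ n\text{-rigid variables,}\\ \text{and }F_\beta\text{ is unsatisfiable}\end{array}\right)\le C^n(\beta-\alpha).
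\tag{4}
$$

Suppose that the ensemble has a sharp threshold $\alpha_{\rm s}$, bounded and possibly dependent on $N$. Apply (4) at the densities $\alpha_{\rm s}\pm\delta$, with $1\le n\le c\ln(1/\delta)$ and $c$ small. With probability at least $1-2\sqrt\delta-o(1)$, *every* solution at density $\alpha_{\rm s}-\delta$ then has more than $\phi N$ variables that are $n$-rigid. By [2,3] this covers $k$-SAT and $q$-COL for all $k,q\ge3$, including the values for which the tree computation of [5] does not reach the transition.

## III. The lower bound in the general case

Fix $n$, a density $\alpha\le\bar\alpha$ and a small $\eta>0$, and put $m=\lceil1/\eta\rceil$. In this section, constants $C$ depend only on the ensemble and on $\bar\alpha$.

### A. The least rigid solution

A *restriction* is a pair $(i,L)$, which demands $\sigma_i\in L$. Given a formula $F$ and a sequence $\Lambda$ of restrictions, define solutions and flexibility by imposing both. Let $\Phi(F,\Lambda)$ be the least number of $n$-rigid variables in a solution, replaced by $\eta N$ if it exceeds $\eta N$ or if there is no solution. Adding constraints or restrictions cannot decrease $\Phi$.

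A rearrangement remains valid if we keep only one connected component of its support. Flexibility of $i$ is therefore always witnessed by changes within distance $n-1$ of $i$.

Let $\Lambda_r$ consist of $r$ independent uniform restrictions, and define

$$
x_r=\mathbb E\big[\Phi(F_\alpha,\Lambda_{r+1})-\Phi(F_\alpha,\Lambda_r)\big],\qquad X=\sup_{r\ge0}\frac{x_r}{m+r}<\infty .
$$

### B. Inserting a star

Fix a variable $v$ and a list $L$. Let $F^0$ be $F_\alpha$ without the constraints containing $v$. Obtain $F^d$ by adding $d$ independent random constraints through $v$. Their other variables are $y_1,\dots,y_s$, where $s=(k-1)d$. Set

$$
Y=\Phi\big(F^d,\Lambda_r+(v,L)\big)-\Phi(F^0,\Lambda_r)\in[0,N].
$$

**Lemma 3.** $\ \mathbb EY\le r+C^{d+1}\big(C^n+\eta(m+r)X\big)$.

*Proof.* Condition on $(F^0,\Lambda_r)$. If $\Phi(F^0,\Lambda_r)=\eta N$, then $Y=0$. Otherwise choose an optimal solution $\sigma$, and a set $K$ of $\lceil\eta N\rceil$ variables containing its rigid ones. Counting paths shows that a ball of radius $2n$ in $F^0$ has mean size at most $C^n$. We distinguish three cases.

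*Case 1: $v$ is restricted in $\Lambda_r$, or two of the $y_j$ are within distance $2n$ in $F^0$.* This has unconditional probability at most $(r+s^2C^n)/N$, and contributes at most $r+s^2C^n$. We exclude it from the remaining cases, so that the new constraints form a star.

*Case 2: at most one leaf lies in $K$.* Apply (S), taking for $y_0$ this leaf (or any leaf, if there is none in $K$) and $x=\sigma_{y_0}$. Move each other leaf into its list by a rearrangement of size at most $n$. These moves do not interact, and they leave $y_0$ unchanged. Giving $v$ the value provided by (S) produces a solution. Flexible variables other than $v$ remain flexible if they are farther than $2n$ from all leaves. The contribution is thus at most $1+sC^n$.

*Case 3: two leaves lie in $K$.* Choose lists $L_j$ by (S), depending only on $L$ and on the relations and positions in the star. Write

$$
\Psi(\Lambda)=\Phi(F^0,\Lambda_r+\Lambda)-\Phi(F^0,\Lambda_r).
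$$

As long as the leaves stay in their lists, one fixed value of $v$ satisfies the star. Hence $Y\le1+\Psi\big((y_j,L_j)_{j\le s}\big)$.

The law of the pairs $(y_j,L_j)$ has density at most $2^d|\mathcal L|^s$ with respect to that of $s$ independent uniform restrictions. Under the latter law, two specified leaves lie in $K$ with probability at most $4\eta^2$.

To sample that law conditioned on this event, draw $s+2m$ uniform restrictions. In each of two blocks of length $m$, select the first restriction whose variable lies in $K$, and add $s-2$ restrictions from outside the blocks. Both selections succeed with probability at least $(1-1/e)^2>1/3$. Since $\Psi$ is nonnegative and monotone, its conditional mean is at most three times its mean on $s+2m$ uniform restrictions.

Finally, $F^0$ has the law of $F_\alpha$ conditioned on an event of probability $e^{-k\alpha}$. This case therefore contributes at most

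$$
1+C^{d+1}\eta^2\sum_{t=r}^{r+s+2m-1}x_t
\le1+C^{d+1}\eta^2(s+2)(s+3)\,m(m+r)X .
$$

As $\eta m\le2$, the lemma follows. ∎

### C. Proof of Theorem 2

Condition on the last restriction of $\Lambda_{r+1}$ being $(v,L)$. The formula $F_\alpha$ is $F^d$ with $d$ Poisson of mean $k\alpha$. Monotonicity and Lemma 3 give

$$
x_r\le r+C^n+C\eta(m+r)X .
$$

Fix $\eta$ so that $C\eta\le1/2$. Then $X\le2+2C^n$.

Now let $a$ be one more random constraint, and $v$ a uniformly chosen variable of $a$. Lemma 3, with $r=0$ and $d-1$ Poisson, yields $\mathbb E[\Phi(F_\alpha+a)-\Phi(F_\alpha)]\le C^n$ after enlarging $C$. Constraints arrive at rate $N$, so

$$
\mathbb E\big[\Phi(F_\beta)-\Phi(F_\alpha)\big]\le C^n(\beta-\alpha)N .
$$

Take $\phi=\eta/2$. The difference is nonnegative, and it is at least $\phi N$ on the event in (4). Markov's inequality completes the proof. ∎

## IV. The threshold of many-valued satisfiability

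From now on we study $(k,q)$-SAT with $k$ large and $q\ge k^{110}$. Constants $c,C>0$ depend only on $k$ and $q$ unless otherwise indicated.

### A. Bulk and pockets

Put $\kappa=k^{-11}$ and $g=\lceil\sqrt{\ln N}\rceil$. Call a formula *sparse* if it has the following properties, all of which pass to subformulas.

- **(P1)** Any $h\le\kappa N$ clauses cover at least $(k-5/4)h$ variables.
- **(P2)** If $S\subset V$ and $|S|\le N/100$, any set of clauses having at least $k|S|/5$ incidences with $S$ has at least $2|S|$ members.
- **(P3)** If $K\subset V$ and $|K|\le0.99N$, at most $|K|/2$ clauses have $k-1$ or more variables in $K$.
- **(P4)** Every ball of radius $g$ contains at most one cycle. At most $e^{g/100}$ variables lie on cycles with at most $\sqrt g$ clauses.

Appendix A shows that $F_2$ is sparse w.h.p.

A set $U\subset V$ is a *bulk* of $F$ if:

- each $u\in U$ has degree less than $5k$, and no literal on $u$ occurs twice;
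- each $u\in U$ lies in at least $k/4$ clauses contained in $U$;
- each clause meeting $U$ has at most one variable outside $U$.

A variable of a bulk satisfies at most one clause at a time. A union of bulks is a bulk, so there is a largest one, denoted $\mathcal U(F)$.

The *volume* of $W\subset V$ is $\sum_{i\in W}(1+d_i)$, where $d_i$ is the degree in $F_2$. The next lemma is proved in Appendix B.

**Lemma 4.** *There is a partition $V=B\cup U$, determined by the clauses of $F_{1/2}$ and $F_2$ without their arrival times, with the following properties. Components of $B$ refer to the clauses of $F_2$ contained in $B$.*

*(a) Each clause of $F_2$ has $0$, $1$ or $k$ variables in $B$. Each variable of $U$ lies in at most one clause meeting $B$. The set $U$ is a bulk of $F_\alpha$ for every $\alpha\in[1/2,2]$.*

*(b) W.h.p. $B$ has volume at most $N/k$. For every fixed $R$, w.h.p. its components of volume greater than $R$ have total volume at most $Ce^{-cR}N$.*

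*(c) For every $v$ and $L$, the ball of radius $L+1$ around $v$ determines a subset of $B$ that contains all components lying within distance $L$ of $v$.*

Fix $\alpha\in[1/2,2]$. The *pockets* are the connected components of $B$ under the clauses of $F_\alpha$ contained in $B$. A *boundary clause* of a pocket $W$ is a clause of $F_\alpha$ with exactly one variable in $W$.

By (P3) and Hall's theorem, the clauses inside $W$ can be satisfied. For an assignment $x$ of $W$ that satisfies them, let $J(x)$ be the set of boundary clauses that $x$ does not satisfy. Put $j(W)=\min_x|J(x)|$, and call $|J(x)|-j(W)$ the *waste* of $x$. The spare capacity of the formula is

$$
D_\alpha=|U|-\#\{\text{clauses of }F_\alpha\text{ inside }U\}-\sum_Wj(W).
$$

### B. The threshold

**Proposition 5.** *There is a threshold $\alpha_{\rm s}$ as in Theorem 1. If $\alpha=\alpha_{\rm s}-\delta\ge1/2$ with $\delta>0$, then $D_\alpha\ge\delta N/3$ w.h.p.*

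*Proof.* We first check that w.h.p. $F_\alpha$ is satisfiable if and only if $D_\alpha\ge0$. Necessity holds because each variable of $U$ serves at most one clause.

Conversely, choose an assignment of zero waste on every pocket. The set $A$ of clauses still to be satisfied has $|A|\le|U|$, and we match it into $U$. If Hall's condition failed, some $A'\subset A$ would have a neighborhood $K\subset U$ with $|K|<|A'|$. By (P3), $|K|>0.99N$. By (P2), the set $S=U\setminus K$ meets at least $2|S|$ clauses inside $U$, and none of them is in $A'$. Thus $|A|\ge|A'|+2|S|>|U|$, a contradiction.

Next, write $D_\alpha$ as a sum over the variables. The term of $v\in U$ is one minus $1/k$ times the number of its clauses inside $U$. The term of $v\in W$ is minus the number of clauses of $J(x)$ containing $v$, averaged over the assignments $x$ of zero waste. Each term is at most $1+d_v$ in absolute value.

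Replace $B$ in this recipe by the set of Lemma 4(c), using the value zero when the recipe does not apply. This gives a local function with the same bound. It equals the true term unless $v$ belongs to, or is adjacent to, a component of volume greater than $L$. By Lemma 4(b), the total error is w.h.p. at most $Ce^{-cL}N$. Letting $N$ and then $L$ tend to infinity shows that $D_\alpha/N$ converges in probability to a constant $\Delta(\alpha)$. The bound on the volume of $B$ gives $|\Delta(\alpha)-(1-\alpha)|\le1/k$.

The sum $\sum_Wj(W)$ is nondecreasing in $\alpha$. Given the partition and the clauses, the arrival times in $(1/2,2]$ are independent and uniform, and all but $N/k$ clauses lie inside $U$. Hence $\Delta(\alpha)-\Delta(\beta)\ge(\beta-\alpha)/2$ for $\alpha<\beta$. The number $\alpha_{\rm s}=\sup\{\alpha:\Delta(\alpha)>0\}$ has the stated properties. ∎

A variable is *free* in a solution $\sigma$ if it is not the sole satisfier of any clause. Let $f(\sigma)$ count the free variables of $\mathcal U(F_\alpha)$. The variables of $U$ that are not free are the sole satisfiers of distinct clauses, each lying inside $U$ or in some $J(\sigma_W)$. Therefore

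$$
f(\sigma)+\sum_W\operatorname{waste}(\sigma_W)\ \ge\ D_\alpha .
\tag{5}
$$

We must show that, in a uniform solution, the waste does not absorb nearly all of $D_\alpha$.

## V. Free variables in a uniform solution

### A. Given formula, given solution

In this subsection and the next, $F$ is any satisfiable sparse formula and $U$ is any bulk of $F$. All error terms are uniform in these choices.

A *marked solution* is a solution in which each clause marks one of its satisfying variables. A variable of $U$ is marked at most once. It is a *hole* if it is unmarked. Holes are free, and their values can be changed simultaneously without violating any clause.

For distinct $u,u'\in U$, draw an arc $u\to u'$ if the clause marking $u'$ contains $u$. All out-degrees lie in $[k/5,5k]$, and no arc enters a hole.

**Lemma 6.** *Let $S_0\subset U$ contain all holes, with $|S_0|\ge\theta N$. Let $S_t$ be the set reachable from $S_0$ in at most $t$ steps. Then $|S_t|\ge N/100$ for $t\ge\log_2(1/\theta)$, and $|U\setminus S_t|\le2^{1-t}N/\theta$ for all $t$.*

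*Proof.* The clauses inside $U$ that meet $S_t$ mark distinct variables of $S_{t+1}$. By (P2), the size of $S_t$ doubles until it reaches $N/100$. Each variable of $U\setminus S_{t+1}$ is marked by a clause with at least $k-1$ variables in $U\setminus S_t$. By (P3), the complement is then halved at every further step. ∎

Consider the random walk that follows a uniform outgoing arc. Let $p_s(u_0,u)$ be the probability that, starting from $u_0$, it is self-avoiding for $s$ steps and ends at $u$. Put $\ell=\lceil2\ln N\rceil$.

**Lemma 7.** *Fix $t$. For each $u_0\in U$ there is a set $S\subset U$ of at least $\kappa N/64$ variables such that*

$$
\sum_{s=\ell}^{\ell+t}p_s(u_0,u)\ge\frac{(5k)^{-t}}{10N}
$$

*for all but $o(N)$ of the variables $u$ reachable from $S$ in at most $t$ steps.*

*Proof.* Let $\pi_s$ be the law of the walk at time $s$, from any starting point. We claim that for every $S\subset U$,

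$$
\pi_s(S)\le|S|^{1/2}\big[(3/4)^s+(\kappa N)^{-1/2}\big].
\tag{6}
$$

This is clear if $s=0$ or $|S|\ge\kappa N$. Otherwise, the clauses marking $S$ cover a set $S''\subset U$ of at most $k|S|$ variables. By (P1), the set $S'$ of those covered at least four times has size at most $|S|/2$. Now

$$
\pi_{s+1}(S)\le\pi_s(S')+\frac{15}k\pi_s(S''),
$$

and $2^{-1/2}+15k^{-1/2}\le3/4$. This proves (6) by induction.

The first $g$ steps are self-avoiding with probability at least $1/2$. Indeed, a first self-intersection must close the only cycle of the ball of radius $g$ around $u_0$. When the walk first stands at a variable of this cycle, it leaves by an edge outside the cycle with probability at least $1-10/k$. That edge is a bridge of the ball. The marks allow each edge of the factor graph to be traversed in one direction only, so the walk cannot return to the cycle during these $g$ steps.

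A first self-intersection at a time in $(g,\ell+t]$ has probability $o(1)$. Returns after more than $\sqrt g$ steps have total probability at most

$$
(\ell+t)^2\big[(3/4)^{\sqrt g}+(\kappa N)^{-1/2}\big]=o(1),
$$

by (6) and the Markov property. Any other return places the walk on a short cycle after time $g$. By (P4) and (6), this has probability at most $(\ell+t)e^{g/200}[(3/4)^g+(\kappa N)^{-1/2}]=o(1)$.

Let $\tilde\pi_s$ be the law at time $s$, restricted to walks whose first $g$ steps are self-avoiding. Set $S=\{v:\tilde\pi_\ell(v)\ge1/(5N)\}$. This set has mass greater than $1/4$, so (6) gives $|S|\ge\kappa N/64$. If $u$ is reached from $S$ in $s\le t$ steps, then $\tilde\pi_{\ell+s}(u)\ge(5k)^{-t}/(5N)$. The measures $\tilde\pi_{\ell+s}$ and $p_{\ell+s}(u_0,\cdot)$ differ by a total mass $o(1)$. Only $o(N)$ variables can therefore lose half of this bound. ∎

### B. Given formula, distribution of the holes

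Let $\mu$ be the law of a uniform solution in which each clause marks a uniform satisfier. The weight of a marked solution is proportional to $\prod_a s_a^{-1}$, where $s_a$ is the number of satisfiers of clause $a$. Let $H$ be the number of holes. We show that the holes are spread evenly, however few they are.

The following consequence of Markov's inequality will be used twice.

**(A)** If a random nonnegative function is always at least $\xi$ outside at most $M$ points, then its mean is at least $\xi/2$ outside at most $2M$ points.

**Lemma 8.** *Fix $i\ge0$ and $t\ge1$. Let $y_1,\dots,y_i\in U$ be distinct and let $h>i$. Suppose that the event $\mathcal E=\{H=h,\ y_1,\dots,y_i\text{ are holes}\}$ has positive probability. Then*

$$
\mu(u\text{ is a hole}\mid\mathcal E)\ge C^{-t}\,\frac{h-i}N
\tag{7}
$$

*for all but $(C2^{-t}+o(1))N$ variables $u\in U$, uniformly in $\mathcal E$.*

*Proof.* Call the holes other than $y_1,\dots,y_i$ *mobile*. Take a marked solution $\omega\in\mathcal E$, and a self-avoiding path $u_0\to\dots\to u_s$ from a mobile hole, with $s\ge1$. Let $a_l$ be the clause marking $u_l$. For $l=1,\dots,s$, give $u_{l-1}$ the value that satisfies $a_l$, and move the mark of $a_l$ to it. The result $\omega'$ belongs to $\mathcal E$, and $u_s$ is one of its holes.

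Only $a_s$ can gain a satisfier, and it gains at most one. Thus $\mu(\omega)\le2\mu(\omega')$. The reversed path is a path for $\omega'$, and the out-degrees of its interior vertices are unchanged. The probability of the original path is therefore at most $25$ times that of the reversed one. Finally, $\omega'$ and the reversed path determine $\omega$ up to the former value of $u_0$.

The probabilities of all paths of length $s$ from a given vertex sum to one. Summing over the paths that end at $u$ therefore gives

$$
\mathbb E_\mu\Big[\sum_{u_0\text{ mobile}}p_s(u_0,u)\ \Big|\ \mathcal E\Big]\le50q\,\mu(u\text{ is a hole}\mid\mathcal E).
\tag{8}
$$

This also holds for $s=0$.

Draw $\omega$ from $\mu(\cdot\mid\mathcal E)$ and a uniform mobile hole $u_0$, and put

$$
G(u)=\sum_{s=\ell}^{\ell+t}p_s(u_0,u)+\frac1{h-i}\sum_{u'\text{ mobile}}\ \sum_{s=0}^tp_s(u',u).
$$

Apply Lemma 6 to the union of all holes and the set $S$ of Lemma 7. Variables within $t$ steps of a mobile hole have $G(u)\ge(5k)^{-t}/N$. Only boundedly many lie within $t$ steps of the other holes. Lemma 7 handles those reached from $S$. Hence $G\ge(5k)^{-t}/(10N)$ outside at most $(C2^{-t}+o(1))N$ variables.

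By (8), $\mathbb EG(u)\le100q(t+1)\,\mu(u\text{ is a hole}\mid\mathcal E)/(h-i)$. The claim follows from (A). ∎

**Corollary 9.** *Fix integers $j,T\ge0$, and put $\Sigma_j=\mathbb E_\mu[(H/N)^j\,\mathbb I(H\ge j)]$. All but $(C^j2^{-T/2}+o(1))N^j$ tuples of distinct variables of $U$ satisfy*

$$
\mu(y_1,\dots,y_j\text{ are holes})\ge C^{-T-j}\,\Sigma_j .
$$

*Proof.* We may assume $j\ge1$ and $\Sigma_j>0$. Condition on $H=h\ge j$, and choose the $y_i$ in turn. Let $t_i\ge1$ be the least $t$ for which (7) holds at $y_i$, given the preceding holes. Declare failure as soon as $t_1+\dots+t_i>T$.

For each $t\le T+1$, at most $(C2^{-t}+o(1))N$ choices give $t_i\ge t$. Failure at step $i$ allows at most $\binom T{i-1}\le C^i2^{T/2}$ values of $(t_1,\dots,t_{i-1})$. Each of them accounts for at most $(C^i2^{-T}+o(1))N^j$ tuples.

For a tuple that does not fail, the conditional probability that all its members are holes is at least

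$$
C^{-T}\,\frac{h(h-1)\cdots(h-j+1)}{N^j}\ge C^{-T}e^{-j}(h/N)^j .
$$

Apply (A), giving each $h\ge j$ the weight $\mu(H=h)(h/N)^j/\Sigma_j$. ∎

### C. Average over the choice of the formula

We return to $F=F_\alpha$ and the partition of Lemma 4. A pocket with positive waste takes at least one more hole from the bulk than it needs. This is unlikely when holes are scarce.

**Proposition 10.** *Let $\alpha=\alpha_{\rm s}-\delta\ge1/2$ with $\delta>0$, and let $\theta\in(0,1)$. For a uniform solution $\sigma$,*

$$
\mathbb P\big(F_\alpha\text{ is satisfiable and }f(\sigma)\le\theta N\big)\le C\theta^c/\delta+o(1).
$$

*Proof.* Fix integers $R,T$ and a set $W$ of at most $R$ variables. Reveal all clauses with two or more variables in $W$. For each clause with exactly one variable in $W$, reveal only the literal on that variable.

Call $W$ *admissible* if the clauses of the first kind lie inside $W$ and connect it, and if the degrees in $F$ of its variables sum to at most $R$. Every pocket of volume at most $R$ is admissible. Counting spanning trees shows that there are on average at most $C^RN$ admissible sets.

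For admissible $W$, the sets $J(x)$ and the minimum $j=j(W)$ are now determined. Reveal also the formula $F^0$ on $V\setminus W$ formed by the clauses disjoint from $W$. The unrevealed parts $\beta_b$ of the boundary clauses are independent uniform $(k-1)$-clauses on $V\setminus W$.

We may assume that $F^0$ is sparse and satisfiable. Let $Z^0$ be its number of solutions, and define $\mu$, $H$ and $\Sigma_j$ with respect to $F^0$ and $U^0=\mathcal U(F^0)$.

Suppose that $W$ turns out to be a pocket. Then $U$ is a bulk of $F^0$, so $U\subset U^0$. By Lemma 4(a), the $\beta_b$ are disjoint, lie in $U$, and use literals absent from $F^0$. It follows that $U^0$ is also a bulk of $F$.

*Solutions with waste.* Let $Z'$ count the solutions of $F$ with positive waste on $W$ and with $f\le\theta N$. Write such a solution as $(x,\sigma^0)$. A variable satisfying $\beta_b$ satisfies no clause of $F^0$. In every marking of $\sigma^0$, each $\beta_b$ with $b\in J(x)$ therefore contains a hole, and $H\ge|J(x)|>j$. Holes outside the $\beta_b$ are free in $F$, so $H\le\theta N+kR\le2\theta N$. Consequently, when $W$ is a pocket,

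$$
Z'\le\bar Z:=Z^0\sum_{x:\,|J(x)|>j}\mu\big(j<H\le2\theta N,\ \beta_b\text{ contains a hole for all }b\in J(x)\big).
$$

For a fixed marked solution, each uniform $\beta_b$ contains a hole with probability at most $kH/N$. Using $j+1$ of them, and averaging over the $\beta_b$ without any conditioning, we obtain

$$
\mathbb E_\beta\bar Z\le C^R\theta\,Z^0\Sigma_j .
\tag{9}
$$

*All solutions.* Choose $x_*$ of zero waste. Let $y_1,\dots,y_j$ be the first variables of the $\beta_b$ with $b\in J(x_*)$. If they are all holes, we can reset them to satisfy these clauses. This map on assignments is at most $q^j$ to one. When $W$ is a pocket, the number $Z$ of solutions of $F$ thus obeys

$$
Z\ge q^{-j}Z^0\,\mu(y_1,\dots,y_j\text{ are holes})\ge C^{-R-T}Z^0\Sigma_j ,
\tag{10}
$$

unless the tuple is exceptional in Corollary 9. The uniform tuple is exceptional with probability at most $C^R2^{-T/2}+o(1)$.

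*Conclusion.* If $\Sigma_j=0$, then $Z'=0$. Otherwise (9), (10) and $Z'\le Z$ give, with the convention $0/0=0$,

$$
\mathbb E\big[\mathbb I(W\text{ is a pocket})\,Z'/Z\big]\le C^R2^{-T/2}+C^{R+T}\theta+o(1),
$$

conditionally on the revealed data. Taking for $T$ the integer part of a small multiple of $\ln(1/\theta)$ bounds this by $C^R\theta^c+o(1)$.

The waste of a pocket is at most its volume. Sum over admissible sets, and use Lemma 4(b) for the pockets of volume greater than $R$. After discarding an event of probability $o(1)$, we find

$$
\frac1N\,\mathbb E\Big[\mathbb I(f(\sigma)\le\theta N)\sum_W\operatorname{waste}(\sigma_W)\Big]\le RC^R\theta^c+Ce^{-cR}+o(1).
$$

Choosing $R\ge1$ close to a small multiple of $\ln(1/\theta)$ makes the right side at most $C\theta^c+o(1)$, with new constants.

If $\theta\le\delta/12$, then by (5) and Proposition 5, w.h.p. every solution with $f\le\theta N$ has total waste at least $\delta N/4$. Markov's inequality gives the result. For $\theta>\delta/12$ it is trivial, provided $C\ge12$ and $c\le1$. ∎

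## VI. The freezing transition

### A. From free variables to rearrangements

We use the tree recursion for SAT of [5], which carries over to $q$ values. Given a solution, a *repair tree* at $i$ is a finite rooted tree labeled by variables, with root $i$. A node $v$ has one child for each clause of which $v$ is the sole satisfier, and that child is another variable of the clause. Let $\rho_i$ be the least number of nodes in a repair tree at $i$.

If the ball of radius $n$ around $i$ is a tree, then

$$
n_i\le n\iff\rho_i\le n\iff i\text{ is }n\text{-flexible}.
\tag{11}
$$

Indeed, when a sole satisfier changes, another variable of its clause must change so as to satisfy it. A rearrangement therefore contains a repair tree. Its nodes are distinct, because a clause has at most one sole satisfier and the ball has no cycle.

Conversely, given a repair tree with at most $n$ nodes, assign any value to the root, and let each child satisfy the clause joining it to its parent. Every other clause contains at most one node, which was not its sole satisfier. The result is a solution.

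**Lemma 11.** *For each $\epsilon>0$ there is $C_\epsilon$ such that the following holds w.h.p., for all $\alpha\le2$, all solutions of $F_\alpha$ and all $n\ge1$. If at least $N/100$ variables have $\rho_i\le n$, then all but $\epsilon N$ have $\rho_i\le C_\epsilon n$.*

*Proof.* Let $K_0=\{i:\rho_i>n\}$. Let $K_{s+1}$ consist of the sole satisfiers of clauses contained in $K_s$. By (P3), $|K_s|\le2^{-s}N$.

If $i\in K_s\setminus K_{s+1}$, every clause that $i$ alone satisfies contains a variable outside $K_s$. By induction, $\rho_i\le(d+1)^sn$ whenever $i\notin K_s$ and all degrees within distance $s$ of $i$ are at most $d$. Choose $s$ with $2^{-s}\le\epsilon/2$. Then choose $d$ so that w.h.p. the degree condition fails in $F_2$ for at most $\epsilon N/2$ variables. ∎

### B. Proof of Theorem 1

The threshold was obtained in Proposition 5. Put $\alpha=\alpha_{\rm s}-\delta$.

For (2), suppose first that $\alpha\ge1/2$. Choose $\theta$ so that the term $C\theta^c/\delta$ of Proposition 10 equals $\epsilon/2$. Then $\ln(1/\theta)\le C_\epsilon\ln(e+1/\delta)$.

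If $f(\sigma)>\theta N$, mark $\sigma$ arbitrarily and apply Lemma 6 to the set of free variables of $\mathcal U(F_\alpha)$. A free variable has $\rho_u=1$, and an arc $u\to u'$ implies $\rho_{u'}\le\rho_u+1$. At least $N/100$ variables therefore have $\rho_i\le2+\log_2(1/\theta)$. Lemma 11, with $\epsilon/2$, and (11) give (2).

If $\alpha<1/2$, w.h.p. there are fewer than $0.99N$ clauses. Every solution then has at least $N/100$ free variables, and Lemma 11 applies directly.

For (3), let $\phi$ be the constant of Theorem 2 for $\bar\alpha=2$. Suppose that some solution has at least $N/100$ variables with $\rho_i\le n$. By Lemma 11 and (11), outside an event of probability $o(1)$, at most $\phi N$ of its variables are $Cn$-rigid. Since $F_{\alpha_{\rm s}+\delta}$ is w.h.p. unsatisfiable, Theorem 2 bounds the probability that such a solution exists by $C^n\delta+o(1)$. Using (11) again,

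$$
\liminf_{N\to\infty}Q_n(\alpha_{\rm s}-\delta)\ge0.99\,(1-C^n\delta).
$$

If $c$ is small enough, the right side exceeds $\epsilon$ whenever $1\le n\le c\ln(1/\delta)$. ∎

### C. A variant with a frozen satisfiable phase

In Theorem 1, freezing coincides with the loss of satisfiability. An artificial modification separates the two. Add a value $0$ to the alphabet. Declare a constraint satisfied if all its variables are $0$, or if none is $0$ and the original clause holds. Every formula is now satisfiable. On each connected component, a solution is either identically zero or a solution of the original clauses.

Consider $\alpha\ge1/2$. By standard random hypergraph results, a giant component contains more than $0.99N$ variables. The other components are trees or unicyclic, hence satisfiable, and their sizes have exponential tails uniformly in $\alpha$. In each of them, every m.s.r. is at most the size of the component.

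For $\alpha<\alpha_{\rm s}$, the giant component has exponentially many nonzero solutions, since linearly many of its clauses contain two variables of degree one. Its zero solution is thus negligible, and its bounded rearrangements are those of the original problem. Hence (2) and (3) persist for $\alpha\ge1/2$ and $\epsilon<0.98$.

For $\alpha>\alpha_{\rm s}$, the giant component must be identically zero, and all its variables are frozen. A logarithmic divergence can therefore also precede a frozen satisfiable phase.

## VII. Conclusions and perspectives

Among the ensembles that obey (S) and have a sharp threshold, the rearrangement sizes must diverge no later than the satisfiability threshold, and at least logarithmically in the distance to it. Many-valued satisfiability with $k$ large and $q\ge k^{110}$ attains this rate. The divergence predicted in [5] thus holds throughout the class, whereas the power law (1) does not.

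Heuristically, the two behaviors have different origins. The derivation of (1) starts from a solution with a positive density of free variables, whose influence stalls at a bifurcation. In our example this influence spreads exponentially fast, and it is the free variables of the bulk that run out.

Nothing here contradicts (1) for Boolean $k$-SAT or for colorings, and we have not shown that these problems freeze strictly before $\alpha_{\rm s}$ for small $k$ or $q$. Theorem 1 shows that a proof of either statement must use more than (S). We have also made no attempt to optimize the condition on $q$. It would be interesting to find, at fixed $k$, the alphabet size at which the frozen phase of $(k,q)$-SAT disappears, and the critical behavior near that size.

## Appendix A: Sparsity

Condition on the number $M\in[N,3N]$ of clauses of $F_2$. In this appendix $C$ is an absolute constant.

For (P1), reveal the $kh$ positions of $h$ clauses in order. Each repeats an earlier variable with probability at most $2kh/N$, and a failure requires at least $r=\lceil5h/4\rceil$ repetitions. The union bound is

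$$
\binom Mh\binom{kh}r\Big(\frac{2kh}N\Big)^r\le\big[Ck^{5/2}(h/N)^{1/4}\big]^h .
$$

For (P2), put $s=|S|$, $x=s/N\le1/100$ and $r=\lceil ks/5\rceil$. Any $r$ specified positions fall in $S$ with probability at most $x^r$. Enlarge an offending set of clauses to size $2s$. Since $10ex\le x^{1/4}$, the union bound is

$$
\binom Ns\binom M{2s}\binom{2sk}rx^r\le\big[Cx^{k/20-3}\big]^s .
$$

For (P3), put $s=|K|$, $x=s/N\le0.99$ and $h=\lfloor s/2\rfloor+1$. The union bound is

$$
\binom Ns\binom Mh(kx^{k-1})^h\le\big[Ckx^{k-4}\big]^h .
$$

For large $k$, each bound sums to $o(1)$ over its range.

For (P4), two cycles in a ball of radius $g$ give a connected subgraph with $O(g)$ edges and more edges than vertices. The expected number of minimal such subgraphs is $e^{O(g)}/N=o(1)$. The expected number of variables on cycles with at most $\sqrt g$ clauses is $e^{O(\sqrt g)}$. Markov's inequality applies in both cases.

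## Appendix B: Proof of Lemma 4

### 1. Construction

Give each variable the weight

$$
w_i=\Big\lfloor\frac{d_i}{5k}\Big\rfloor+\mathbb I\big(i\text{ has degree}<k/3\text{ in }F_{1/2},\text{ or a literal on }i\text{ occurs twice in }F_2\big).
$$

Variables of positive weight are *seeds*. Poisson tail bounds and $q\ge k^{110}$ give $\sum_iw_i\le k^{-100}N$ w.h.p.

Start with $B$ equal to the set of seeds, and with no clause absorbed. Absorbing a clause of $F_2$ adds all its variables to $B$. Repeat the following steps as long as one applies.

- If an unabsorbed clause has two variables in $B$, absorb it.
- If a variable outside $B$ lies in two clauses meeting $B$, absorb both.

The final set is the smallest superset of the seeds that has the first two properties in (a). Each remaining variable lies in at least $k/3-1\ge k/4$ clauses of $F_{1/2}$ disjoint from $B$. This proves (a).

Each component is generated from its own seeds and clauses. Running the construction only on the variables within distance $L$ of $v$, and on the clauses contained in that set, therefore proves (c).

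Each step adds at most $k-3/2$ variables per absorbed clause. A union $W$ of components with $s$ seeds and $h$ absorbed clauses thus has $|W|\le s+(k-3/2)h$. As long as $h\le\kappa N$, property (P1) forces $h\le4s$. Applied to the whole of $B$ after every step, this shows that $h$ never reaches $\kappa N$.

Write $w(W)=\sum_{i\in W}w_i$. Since $1+d_i\le5k(1+w_i)$, every final component satisfies

$$
h\le4s,\qquad \operatorname{vol}(W)\le20k^2\,w(W).
\tag{12}
$$

In particular, $B$ has volume at most $N/k$.

### 2. Large components

Fix an integer $R\ge1$. Call a variable *crowded* if it belongs to a subtree of the factor graph with at most $72R$ edges and total weight at least $R$.

Let $W$ be a component with $w(W)\ge R$. Take a spanning tree of its factor graph, and delete the variable leaves that are not seeds. At most $h$ variables that are not seeds remain, so the tree has at most $2h+s\le9s$ edges. A depth-first tour has length at most $18w(W)$.

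List the seeds in order of first visit, repeating each seed $i$ exactly $w_i$ times. Cut the list into $\lfloor w(W)/R\rfloor\ge w(W)/(2R)$ blocks of $R$ entries, discarding the remainder. At least half of the blocks span at most $72R$ steps of the tour. Hence crowded variables carry at least a quarter of the weight of $W$.

It remains to estimate the crowded weight on the Galton–Watson tree. The expected number of subtrees with $l$ edges that contain the root is at most $(8k)^l$. By the Palm formula for Poisson processes, a variable with $t$ edges in such a subtree has $\xi$ further clauses, where the $\xi$ are independent and Poisson of mean $2k$. Ignoring the clauses of the subtree when testing the degree in $F_{1/2}$ bounds the weights above by independent variables $w'$.

Put $z=k^{100}$. We claim that

$$
\mathbb Ez^{w'}\le2z^{2t/k}.
$$

If $t\le k$, the indicator in $w'$ has mean at most $e^{-\gamma k}+5k^2/q$, and $\mathbb P(t+\xi\ge5kj)\le e^{-\gamma kj}$ for $j\ge1$, with an absolute $\gamma>0$. This gives $\mathbb Ez^{w'}\le2$. If $t>k$, use $w'\le1+(t+\xi)/(5k)$ and $\mathbb Ez^{\xi/(5k)}\le z^{1/2}$.

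For integers $w$, we have $w\,\mathbb I(w\ge R)\le Rz^{w-R}$. Also $z^{2/k}\le2$ for large $k$. Therefore

$$
\mathbb E\big[w_{\rm root}\,\mathbb I(\text{the root is crowded})\big]\le Rz^{-R}\sum_{l\le72R}(8k)^l\,2^{l+1}z^{2l/k}\le4R\,(32k)^{72R}k^{-100R}\le\tfrac15e^{-R}.
$$

Being crowded is a local property. W.h.p. the components of weight at least $R$ thus have total weight at most $e^{-R}N$. Together with (12), this proves (b). ∎

## References

[1] B. Beckert, R. Hähnle and F. Manyà, *The SAT problem of signed CNF formulas*, in Labelled Deduction (Kluwer, 2000).

[2] E. Friedgut, J. Amer. Math. Soc. **12**, 1017 (1999).

[3] D. Achlioptas and E. Friedgut, Random Struct. Alg. **14**, 63 (1999).

[4] F. Krzakala, A. Montanari, F. Ricci-Tersenghi, G. Semerjian and L. Zdeborová, Proc. Natl. Acad. Sci. USA **104**, 10318 (2007).

[5] G. Semerjian, *On the freezing of variables in random constraint satisfaction problems*, arXiv:0705.2147.

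[6] A. Montanari and G. Semerjian, *On the dynamics of the glass transition on Bethe lattices*, arXiv:cond-mat/0509366.

[7] D. Achlioptas and F. Ricci-Tersenghi, *On the solution-space geometry of random constraint satisfaction problems*, arXiv:cs/0611052.

[8] E. Maneva and A. Sinclair, *On the satisfiability threshold and clustering of solutions of random 3-SAT formulas*, arXiv:0710.0805.

[9] M. Molloy, *The freezing threshold for k-colourings of a random graph*, Proc. STOC 2012.

[10] M. Molloy and R. Restrepo, *Frozen variables in random boolean constraint satisfaction problems*, arXiv:1209.4829.

[11] C. Wang, Y. Yin, Y. Yu and Y. Zhang, *Single-variable connectivity in random k-SAT*, arXiv:2611.05981.

[12] P. Gao and M. Molloy, *Inside the clustering window for random linear equations*, arXiv:1512.06657.

[13] D. Fotakis, R. Pagh, P. Sanders and P. Spirakis, Theory Comput. Syst. **38**, 229 (2005).

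[14] N. Alon and N. Kahale, SIAM J. Comput. **26**, 1733 (1997).

[15] M. Jerrum and A. Sinclair, SIAM J. Comput. **18**, 1149 (1989).

[16] L. Lovász and M. Simonovits, Proc. FOCS 1990, p. 346.

[17] F. Krzakala and J. Kurchan, Phys. Rev. E **76**, 021122 (2007).

[18] OpenAI, *A limiting satisfiability threshold for every fixed clause size*, preprint (2026), and the exposition by D. Gamarnik, arXiv:2611.10139. The former credits the first resolution of the conjecture to G. Carenini, ECCC report 2026/229.
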